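# Likelihood and Frobenius error of low rank transition models via differentiation along a segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Bayesian Model Reduction (DBMR) fits a low rank stochastic matrix to transition data by maximum likelihood, whereas the classical approach to coherent sets minimizes a weighted Frobenius norm. Polzin, Klebanov, Nüsken and Koltai showed that the DBMR model is a projection of the full model, and that its Frobenius error is bounded in terms of its loss in likelihood. We give short, self-contained proofs of both results, with the original hypotheses and constants. The bound is obtained by differentiating the Kullback–Leibler divergence once, along the segment from the full to the reduced model. This one derivative replaces both Pinsker's inequality and the third-order estimate of the logarithm in the original proof. It also yields a better a priori constant for DBMR iterates.

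**MSC classification:** 65F55, 62M05, 15A23, 94A17.

## 1. Introduction

### 1.1. Motivation and contributions

A low rank approximation of a matrix depends on how its error is measured. For a stochastic matrix $P$ describing observed transitions, two choices are common. The search for coherent sets [FSM10] leads to a truncated singular value decomposition, and thus to a weighted Frobenius norm. DBMR [GH17] looks for the most likely model $\Lambda=\lambda\Gamma$ with stochastic factors, and thus minimizes a Kullback–Leibler (KL) divergence.

Polzin, Klebanov, Nüsken and Koltai [PKNK25] connected the two approaches. Their main estimate [PKNK25, Theorem 17] bounds the squared Frobenius error by $\kappa^{-1}$ times the KL error, where $\kappa$ is the larger of two explicit constants. They prove it by two separate arguments. The first constant comes from Pinsker's inequality, which is quoted. The second comes from a cubic upper bound for the logarithm, together with a case distinction for vanishing entries. We know of no other published proof. The present note makes two contributions.

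1. We obtain the projection theorem [PKNK25, Theorem 10] by recognizing the matrix in question as an expansion in an orthogonal system (Theorem 2). No entrywise verification of its properties is needed.
2. We derive the Frobenius–KL bound, with both constants, from one derivative (Theorem 5). The derivative exhibits the KL error as an integral of weighted sums of squares, so it only remains to compare weights. The proof needs no auxiliary lemma, and the only inequality it quotes is Cauchy–Schwarz. For DBMR iterates, it also removes the correction factor from the second constant (Corollary 7).

Sections 2 and 3 fix the setting. The two theorems are treated in sections 4 and 5, section 6 works out two examples, and section 7 concludes.

### 1.2. Related Work

**Integral representations of the KL divergence.** The identity (9) on which our proof rests is known. It is equation (28) of Nishiyama and Sason [NS20], who discuss its earlier appearances and also deduce Pinsker's inequality from it [NS20, Proposition 1]. A closely related representation is used in [PW15, Appendix A.2], following Choi, Ruskai and Seneta. Our observation is that this identity gives both constants of [PKNK25] exactly, by estimating the integrand.

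**Pinsker-type inequalities.** The sharp form of Pinsker's inequality is due to Csiszár, Kemperman and Kullback; see [GSS13, Section 5] for references. A standard proof applies Cauchy–Schwarz to a rational lower bound for $a\log(a/b)-a+b$. That bound follows from the scalar version of (9) and Jensen's inequality [Sch26, Lemma 5.1], a step we do not need. The passage from the $\ell^1$ norm to a weighted $\ell^2$ norm through balancedness is taken from [PKNK25]. An earlier Frobenius–KL bound for transition matrices, under entrywise upper and lower bounds, is [ZLWZ19, Lemma EC.1].

**Aggregation and projection.** Averaging over the elements of a partition is a conditional expectation, hence an orthogonal projection. This classical fact underlies Markov state models [SS13], and our proof of Theorem 2 is an application of it.

## 2. Notation

We write $[n]:=\{1,\dots,n\}$. For a matrix $A$, the $j$-th column is $A_{\bullet j}$, the Frobenius norm is $\|A\|_F$, and the $k$-th largest singular value is $\sigma_k(A)$. A possibly rectangular matrix is *left stochastic* if its columns are probability vectors. For a vector $q$ with positive entries, we set

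$$
D_q:=\operatorname{diag}(q),\qquad \langle x,y\rangle_{q^{-1}}:=\sum_i\frac{x_iy_i}{q_i},\qquad \|x\|_{q^{-1}}^2:=\langle x,x\rangle_{q^{-1}}.
$$

The KL divergence of probability vectors is $\mathrm{D_{KL}}(u\,\|\,v):=\sum_{i:\,u_i>0}u_i\log(u_i/v_i)$. Our conventions are $0/0=0$, $c/0=\infty$ for $c>0$, $\log0=-\infty$ and $0\log0=0$.

## 3. Full and low rank models

### 3.1. Problem setup

Let $N\in\mathbb N_0^{m\times n}$ count the observed transitions from input state $j$ to output state $i$. As in [PKNK25], no row or column of $N$ vanishes. The sample size, the input distribution, the full model and the output distribution are

$$
S:=\sum_{i,j}N_{ij},\qquad p_j:=\frac1S\sum_iN_{ij},\qquad P_{ij}:=\frac{N_{ij}}{Sp_j},\qquad q:=Pp. \tag{1}
$$

Both $p$ and $q$ are strictly positive. In the coherence problem, a reduced model $\Lambda$ is compared with $P$ through the rescaled matrices $\widetilde P:=D_q^{-1/2}PD_p^{1/2}$ and $\widetilde\Lambda:=D_q^{-1/2}\Lambda D_p^{1/2}$. Its error is

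$$
\|\widetilde P-\widetilde\Lambda\|_F^2=\sum_{j=1}^np_j\,\|P_{\bullet j}-\Lambda_{\bullet j}\|_{q^{-1}}^2. \tag{2}
$$

### 3.2. Likelihood-based reduction

DBMR seeks left stochastic matrices $\lambda\in\mathbb R^{m\times r}$ and $\Gamma\in\mathbb R^{r\times n}$ that maximize

$$
\hat\ell(\lambda,\Gamma):=\sum_{i,j,k}N_{ij}\,\Gamma_{kj}\log\lambda_{ik}. \tag{3}
$$

It updates the two factors in turn, and every $\Gamma$ it produces is of the following type.

**Definition 1** (Affiliation matrix): A left stochastic $\Gamma\in\{0,1\}^{r\times n}$ is an *affiliation matrix*. Thus $\Gamma_{kj}=\delta_{k\gamma(j)}$ for a map $\gamma:[n]\to[r]$. The latent states $k\in\gamma([n])$ are called *active*.

For such a $\Gamma$, the update of $\lambda$ is

$$
\lambda_{ik}=\frac{\sum_j\Gamma_{kj}N_{ij}}{\sum_{i',j}\Gamma_{kj}N_{i'j}},\qquad k\text{ active}. \tag{4}
$$

The remaining columns of $\lambda$ affect neither $\lambda\Gamma$ nor $\hat\ell$, and we take them to be arbitrary probability vectors.

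## 4. The reduced model as a projection

Fix an affiliation matrix $\Gamma$. For each active $k$, let $a^{(k)}$ be the restriction of $p$ to $\gamma^{-1}(k)$, and let $\pi_k$ be its mass. These define a matrix $\Pi\in\mathbb R^{n\times n}$:

$$
a_i^{(k)}:=p_i\,\delta_{\gamma(i)k},\qquad \pi_k:=\sum_ia_i^{(k)},\qquad \Pi_{ij}:=\frac{p_i\,\delta_{\gamma(i)\gamma(j)}}{\pi_{\gamma(i)}}. \tag{5}
$$

**Theorem 2** ([PKNK25, Theorem 10]): Let $\Gamma$ be an affiliation matrix and let $\lambda$ satisfy (4). Then $\Pi$ is left stochastic, it is an orthogonal projection for $\langle\cdot,\cdot\rangle_{p^{-1}}$, and $\lambda\Gamma=P\Pi$. Furthermore:

- (a) The rank of $\Pi$ is the number of active latent states, and so at most $r$.
- (b) The vectors $a^{(k)}$ span the range of $\Pi$ and satisfy $\Pi a^{(k)}=a^{(k)}$. They have disjoint supports, so they are orthogonal for every diagonally weighted inner product. Their sum is $p$, and $\Pi p=p$.
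- (c) The reduced model $\Lambda=\lambda\Gamma$ satisfies $\Lambda p=q$.

*Proof.* See Appendix A. ∎

**Remark 3:** By Theorem 2, $\widetilde\Pi:=D_p^{-1/2}\Pi D_p^{1/2}$ is a Euclidean orthogonal projection and $\widetilde\Lambda=\widetilde P\widetilde\Pi$. Hence

$$
\widetilde P\widetilde P^\top=\widetilde\Lambda\widetilde\Lambda^\top+(\widetilde P-\widetilde\Lambda)(\widetilde P-\widetilde\Lambda)^\top .
$$

Comparing eigenvalues gives $\sigma_k(\widetilde\Lambda)\le\sigma_k(\widetilde P)$, which is [PKNK25, Proposition 13]. Taking traces shows that (2) is the total loss in squared singular values.

## 5. The Frobenius norm and the likelihood objective

The constants in the bound are expressed through the following notion from [PKNK25].

**Definition 4** (Balancedness): The *$q$-balancedness* of $x\in\mathbb R^m\setminus\{0\}$ is

$$
\mathfrak B_q(x):=\frac{\|x\|_1}{\max_i|x_i|/q_i},
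$$

and $\mathfrak B_q(0):=1$.

Directly from the definition, every $x\in\mathbb R^m$ satisfies

$$
\mathfrak B_q(x)\ge\min_iq_i\qquad\text{and}\qquad \mathfrak B_q(x)\,|x_i|\le\|x\|_1\,q_i\quad\text{for all } i. \tag{6}
$$

**Theorem 5** ([PKNK25, Theorem 17]): Let $\lambda\in\mathbb R^{m\times r}$ be any left stochastic matrix, let $\Gamma\in\{0,1\}^{r\times n}$ be an affiliation matrix, and put $\Lambda=\lambda\Gamma$. Define

$$
\alpha_j:=\frac23\max_i\frac{|P_{ij}-\Lambda_{ij}|}{P_{ij}}\in[0,\infty],
$$

$$
\kappa_q^{(1)}:=\tfrac12\min_j\mathfrak B_q(P_{\bullet j}-\Lambda_{\bullet j}),\qquad
\kappa_q^{(2)}:=\tfrac12\min_j\mathfrak B_q(P_{\bullet j})(1-\alpha_j),
$$

as well as $\kappa^{\rm pr}:=\frac12\min_iq_i$ and $\kappa^{\rm post}:=\max(\kappa_q^{(1)},\kappa_q^{(2)})$. Then $\kappa^{\rm post}\ge\kappa^{\rm pr}$, and both $\kappa=\kappa^{\rm pr}$ and $\kappa=\kappa^{\rm post}$ satisfy

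$$
\|\widetilde P-\widetilde\Lambda\|_F^2\ \le\ \frac1\kappa\sum_{j=1}^np_j\,\mathrm{D_{KL}}(P_{\bullet j}\,\|\,\Lambda_{\bullet j})\ =\ \frac{\hat\ell(P,\mathrm{Id}_n)-\hat\ell(\lambda,\Gamma)}{\kappa S}. \tag{7}
$$

*Proof.* By (6), $\kappa^{\rm post}\ge\kappa_q^{(1)}\ge\kappa^{\rm pr}>0$. The equality in (7) holds because $N_{ij}=Sp_jP_{ij}$ and $\sum_k\Gamma_{kj}\log\lambda_{ik}=\log\Lambda_{ij}$.

Fix $j$ and write $u:=P_{\bullet j}$, $v:=\Lambda_{\bullet j}$ and $\eta:=v-u$. By (2), it suffices to show

$$
\mathrm{D_{KL}}(u\,\|\,v)\ge\kappa^{\rm post}\,\|\eta\|_{q^{-1}}^2. \tag{8}
$$

We may assume that the left-hand side is finite, and we omit from all sums the indices with $u_i=v_i=0$. For $0<t<1$, the probability vector $w:=u+t\eta$ is positive at the remaining indices. Since $u_i=w_i-t\eta_i$ and $\sum_i\eta_i=0$,

$$
\frac{d}{dt}\,\mathrm{D_{KL}}(u\,\|\,u+t\eta)=-\sum_i\frac{u_i\eta_i}{w_i}=t\sum_i\frac{\eta_i^2}{w_i}=:t\,Q(t).
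$$

The function being differentiated is continuous on $[0,1]$ and vanishes at $0$, so

$$
\mathrm{D_{KL}}(u\,\|\,v)=\int_0^1t\,Q(t)\,dt. \tag{9}
$$

As $\sum_iw_i=1$, the Cauchy–Schwarz inequality and then (6) give

$$
Q(t)\ \ge\ \|\eta\|_1^2\ =\ \sum_i|\eta_i|\,\|\eta\|_1\ \ge\ \mathfrak B_q(\eta)\,\|\eta\|_{q^{-1}}^2. \tag{10}
$$

By the definition of $\alpha_j$, we have $w_i\le(1+\frac32\alpha_jt)\,u_i$, and (6) gives $\mathfrak B_q(u)\,u_i\le q_i$. With $\frac1{1+s}\ge1-s$ for $s\ge0$, this yields

$$
Q(t)\ \ge\ \bigl(1-\tfrac32\alpha_jt\bigr)\,\mathfrak B_q(u)\,\|\eta\|_{q^{-1}}^2. \tag{11}
$$

(If $\alpha_j=\infty$, the right-hand side is $-\infty$ and (11) is trivial.) Inserting (10) and (11) into (9), we obtain

$$
\mathrm{D_{KL}}(u\,\|\,v)\ \ge\ \tfrac12\max\bigl\{\mathfrak B_q(\eta),\ (1-\alpha_j)\,\mathfrak B_q(u)\bigr\}\,\|\eta\|_{q^{-1}}^2,
$$

which implies (8). ∎

**Remark 6:**

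(a) The factorization of $\Lambda$ was used only to identify the likelihood. The inequality in (7) holds for every left stochastic $\Lambda$.

(b) The factor $\frac23$ in $\alpha_j$ is the mean of the probability density $2t$ on $[0,1]$.

(c) Theorem 5 contains the sharp Pinsker inequality, so a self-contained proof cannot avoid establishing it. Indeed, let $u,v$ be rational probability vectors with $u_i\ne v_i$ for all $i$, and put $q_i:=|u_i-v_i|/\|u-v\|_1$. For small rational $\varepsilon>0$, the vector $z:=(q-\varepsilon u)/(1-\varepsilon)$ is a probability vector. Take $p=(\varepsilon,1-\varepsilon)$, $P=[u,z]$, $\lambda=[v,z]$ and $\Gamma=\mathrm{Id}_2$. Then $Pp=q$ and $\kappa_q^{(1)}=\frac12$, so (7) gives $\|u-v\|_1^2\le2\,\mathrm{D_{KL}}(u\,\|\,v)$. The general case follows by approximation. In the proof above, Pinsker's inequality is (9) combined with the first step of (10), and the only further estimates are the last step of (10) and the line (11).

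When $\lambda$ comes from the DBMR update, the whole segment lies in the convex hull of the columns of $P$. The factor $1-\alpha_j$ then becomes unnecessary.

**Corollary 7:** In Theorem 5, suppose in addition that $\lambda$ satisfies (4). Then (7) also holds with the constant

$$
\kappa^*:=\tfrac12\min_j\mathfrak B_q(P_{\bullet j})\ \ge\ \max\bigl(\kappa^{\rm pr},\kappa_q^{(2)}\bigr),
$$

which depends only on the data.

*Proof.* By (6), $2\kappa^*P_{il}\le q_i$ for all $i$ and $l$. By (4), the vector $v$ in the preceding proof is a convex combination of columns of $P$, and hence so is $w$. Therefore $2\kappa^*w_i\le q_i$, so $Q(t)\ge2\kappa^*\|\eta\|_{q^{-1}}^2$, and (9) gives (8) with $\kappa^*$ in place of $\kappa^{\rm post}$. The comparison of the constants follows from (6) and $\alpha_j\ge0$. ∎

## 6. Examples

In both examples, $\lambda$ is given by (4), and $Q$ is the same for all columns.

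**Example 8** (Two states): For rational $\varepsilon\in(0,1)$, let $r=1$, $p=q=(\frac12,\frac12)$ and

$$
P=\frac12\begin{pmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{pmatrix}.
$$

Both columns of $\Lambda$ equal $q$, and

$$
\|\widetilde P-\widetilde\Lambda\|_F^2=\varepsilon^2,\qquad Q(t)=\frac{\varepsilon^2}{1-(1-t)^2\varepsilon^2}.
$$

By (9), the KL error is $\varepsilon^2/2+O(\varepsilon^4)$. As $\varepsilon\to0$, each of $\kappa_q^{(1)}$, $\kappa_q^{(2)}$ and $\kappa^*$ tends to $\frac12$. Hence none of them can be multiplied by a universal factor greater than one.

**Example 9** (Many small coherent sets): Let $m=n=90$, and let $N$ be block diagonal with thirty $3\times3$ blocks whose entries all equal $30$. Let $\Gamma$ collect the blocks into three groups of ten. Up to relabeling, this is the unperturbed interval map of [PKNK25, Section 7]. Here

$$
\|\widetilde P-\widetilde\Lambda\|_F^2=27,\qquad Q(t)=\frac{0.81}{1-0.9\,t}+\frac{0.9}{t},\qquad \int_0^1t\,Q(t)\,dt=\log10.
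$$

The zeros of $P$ force $\kappa_q^{(2)}=-\infty$. The remaining constants give the following bounds.

| Constant | Type | Value | Right-hand side of (7) |
|---|---|---|---|
| $\kappa^{\rm pr}$ | a priori | $1/180$ | $\approx414.5$ |
| $\kappa^*$ | a priori | $1/60$ | $\approx138.2$ |
| $\kappa^{\rm post}$ | a posteriori | $1/30$ | $\approx69.1$ |

## 7. Conclusion and Outlook

By (2) and (9), the Frobenius error and the loss in likelihood are built from the same squares $(P_{ij}-\Lambda_{ij})^2$. The former divides them by the output distribution, and the latter by the models lying between $P$ and $\Lambda$. Theorem 5 is a comparison of these denominators. Further information about the intermediate models can be inserted at the same point, as in Corollary 7. We have not used the optimality of $\Gamma$, and we do not know whether it leads to better constants.

## Appendix A. Proof of Theorem 2

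By (5), the $j$-th column of $\Pi$ is the probability vector $a^{(\gamma(j))}/\pi_{\gamma(j)}$. By (1), the update (4) reads $\lambda_{\bullet k}=Pa^{(k)}/\pi_k$. Hence $\Pi$ is left stochastic and $\lambda\Gamma=P\Pi$.

For $x\in\mathbb R^n$, we have $\langle a^{(k)},x\rangle_{p^{-1}}=\sum_{j:\,\gamma(j)=k}x_j$, and therefore

$$
\Pi x=\sum_{k\text{ active}}\frac{\langle a^{(k)},x\rangle_{p^{-1}}}{\langle a^{(k)},a^{(k)}\rangle_{p^{-1}}}\;a^{(k)}.
$$

The vectors $a^{(k)}$ are nonzero and have disjoint supports, so this is the formula for the $p^{-1}$-orthogonal projection onto their span. Together with $p=\sum_ka^{(k)}$, this proves (a) and (b). Finally, $\Lambda p=P\Pi p=Pp=q$, which is (c). ∎
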